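# On confidence sets for the order of smoothness of the regression function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference about the polynomial degree that minimizes expected prediction error, in regression with independent Gaussian errors of constant, unknown variance. From the residual sums of squares we construct a confidence set for this order. Its coverage holds in finite samples, for every design and every regression function that the largest candidate model approximates well enough for the variance to be estimated.

We then find the best possible size of such a set. Consider the functions whose risk curve is nearly quadratic, with curvature $p/k$, around a well separated minimum $k$ that grows as a power of the sample size. Over these functions the minimax expected size is $(c_\alpha+o(1))(k/p)^{2/3}$, where $c_\alpha$ is explicit and is about $7.0$ at the 95% level. Our set attains this constant without knowing $k$ or $p$.

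Posterior probabilities behave differently. Under a uniform random design, and for a class of functions that includes all continuous piecewise linear functions with a kink, equal-tailed credible intervals from mixtures of $g$-priors with a geometric prior on the order cover any nonrandom order with probability tending to zero.

## 1 Introduction

Suppose that we observe
$$
Y_i=\mu(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,
$$
where $x_i\in[0,1]$, the $\epsilon_i$ are independent standard normal, and $\mu$ and $\sigma$ are unknown. Let $\hat\mu_j$ be the least squares polynomial of degree $j\in\{0,\dots,N\}$, with standardized risk
$$
R(j)=\sigma^{-2}\,E\sum_{i=1}^n\{\hat\mu_j(x_i)-\mu(x_i)\}^2 .
$$
We call a minimizer of $R$ an *optimal order*. It gives the best expected prediction of new responses at the design points, and it is meaningful whether or not $\mu$ is a polynomial.

Point selection of the order is well understood: under suitable conditions, $C_p$ and cross-validation asymptotically attain the smallest loss (Shibata, 1981; Li, 1987). Taylor-Rodriguez and Ghosh (2015) set the further goal of valid inference about the order. They select it by the median probability model of Barbieri and Berger (2004) under mixtures of $g$-priors, and report its posterior distribution as the measure of uncertainty. This raises two questions. How precisely can the optimal order be located with a guarantee of coverage? And does the posterior provide such a guarantee?

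Confidence sets for the best of several models have been developed by Hansen, Lunde and Nason (2011), Lei (2020), and Kim and Ramdas (2025), among others. The closest work is that of Rohde and Dümbgen (2013), who give a multiscale confidence set for nested Gaussian models with finite-sample coverage. For power-law coefficients with optimal order $k$, their risk bound confines the set to $O_P(k^{3/4}\log^{1/4}n)$ orders. Their analysis of a Brownian analogue corresponds to $k^{2/3}$ times a logarithmic factor. Their set covers all tied optimal orders at once, whereas ours covers each one; the two events agree when the optimal order is unique. Maillard (2021) shows that cross-validation curves for series density estimators behave locally like a convex function plus a time-changed Brownian motion. We know of no earlier determination of the minimax size of a confidence set for the order.

We obtain that size, including its constant. The set constructed below has coverage $1-\alpha$ in finite samples, subject only to a mild bound on the lack of fit of the largest model (Theorem 1). On the classes $\Theta(k,p)$ of nearly quadratic risk curves defined in Section 2, with $k$ growing as a power of $n$, it attains
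$$
\inf_{C}\ \sup_{\Theta(k,p)}E|C|\sim c_\alpha\Big(\frac kp\Big)^{2/3},
\qquad
c_\alpha=2\cdot18^{1/3}\int_0^\infty\Phi(z-u^{3/2})\,du
\tag{1}
$$
(Theorems 2 and 3). Here $z=\Phi^{-1}(1-\alpha)$, and the infimum is over all sets with the same guarantee. The second question has a negative answer. For the functions of Section 5, equal-tailed credible intervals for the order have asymptotic coverage zero, however the nonrandom target order is defined (Theorem 4).

Section 2 gives the canonical form of the problem. Section 3 constructs the set, and Section 4 proves its optimality. Section 5 treats examples and the posterior distribution, and Section 6 concludes.

## 2 Preliminaries: orthogonal bases and the risk curve

Assume that $n\ge4$, that $1\le N\le n/2$, and that the design has more than $N$ distinct points. Put $\nu=n-N-1$. Let $\mathbf P_j$ be the projection in $\mathbb R^n$ onto the polynomials of degree at most $j$, and define
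$$
S_j=\|(\mathbf I-\mathbf P_j)\mathbf Y\|^2,\qquad B(j)=\|(\mathbf I-\mathbf P_j)\boldsymbol\mu\|^2/\sigma^2 .
$$
These quantities are the same for the Bernstein and Legendre bases.

Write $\chi^2_m(\lambda)$ for the chi-squared law with noncentrality $\lambda$, and $\chi^2_m(\lambda;\gamma)$ for its $\gamma$-quantile. Orthonormalizing the polynomials on the design gives
$$
S_{i-1}-S_i=\sigma^2Z_i^2,\qquad Z_i\sim \mathcal N(\theta_i,1),\qquad S_N/\sigma^2\sim\chi^2_\nu(B(N)),
$$
with $Z_1,\dots,Z_N,S_N$ independent. Every $\theta\in\mathbb R^N$ arises from a polynomial of degree at most $N$. Since $R(j)=j+1+B(j)$,
$$
R(a)-R(b)=\sum_{a<i\le b}(\theta_i^2-1),\qquad a<b. \tag{2}
$$

Without replicates, some restriction is needed to tell noise from signal. We use the parameter space
$$
\mathcal F=\{(\mu,\sigma):B(N)\le\sqrt\nu\}.
$$
For instance, take $N=\lfloor n^{2/3}\rfloor$, as Taylor-Rodriguez and Ghosh do. By Jackson's theorem, a function with Hölder exponent $a$ has $B(N)=O(n^{1-4a/3})$ for every design. It therefore belongs to $\mathcal F$ for large $n$ if $a>3/8$.

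A random set $C\subset\{0,\dots,N\}$ is *honest* if $P(j\in C)\ge1-\alpha$ for every $(\mu,\sigma)\in\mathcal F$ and every optimal order $j$.

We use two known facts. First, if $V\sim\chi^2_m(\lambda)$, then (Birgé, 2001, Lemma 8.1)
$$
P\big\{|V-m-\lambda|>2\sqrt{(m+2\lambda)x}+2x\big\}\le2e^{-x}. \tag{3}
$$
The second follows from the coupling of Rohde and Dümbgen (2013), whose short proof we include.

**Lemma 1.** *Let $U=\sum_{l=1}^m\sum_{i\le l}Z_i^2$, and let $W_m$ have the law of $U$ when all $\theta_i=1$. If $\sum_{i\le l}\theta_i^2\le l$ for all $l\le m$, then $U$ is stochastically smaller than $W_m$. If all these inequalities are reversed, it is stochastically larger.*

**Proof.** Let $\Gamma(a)$ be the sum of the first $a$ terms of an i.i.d. $\chi^2_1$ sequence, and let $\mathcal P$ be an independent unit Poisson process. By the Poisson mixture representation of the noncentral chi-squared law, the partial sums $\sum_{i\le l}Z_i^2$ have the same joint law as
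$$
\Gamma\Big(l+2\mathcal P\big(\tfrac12\textstyle\sum_{i\le l}\theta_i^2\big)\Big),\qquad l=1,\dots,m .
$$
Each of these is nondecreasing in $\sum_{i\le l}\theta_i^2$. (QED)

### 2.1 Regular risk curves

If $\theta_i^2=(k/i)^p$, the risk is minimized at $k$ and has curvature about $p/k$ there. Coefficients of actual functions oscillate, so we place conditions only on the risk curve.

For an integer $k$ and a real $p>1$, let $\Theta(k,p)$ consist of the members of $\mathcal F$ for which
$$
\Big|R(j)-R(k)-\frac{p(j-k)^2}{2k}\Big|\le k^{0.3}\qquad\text{if }|j-k|\le3k^{3/4}, \tag{4}
$$
$$
R(j)-R(k)\ge\frac{(j-k)^2}{(j+k)\log k}\qquad\text{if }|j-k|>3k^{3/4}. \tag{5}
$$
Every optimal order is then within $O(k^{0.65})$ of $k$. These conditions are used to evaluate size. They are not needed for coverage.

## 3 Methodology

For each $j$ we test the hypothesis that $j$ is optimal. The set $\hat C$ consists of the orders rejected by neither of the two tests below.

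### 3.1 Removing distant orders

Put $s^2=S_N/\nu$, and bound the variance by
$$
\sigma_-^2=\frac{S_N}{\chi^2_\nu(\sqrt\nu;\,1-\frac{\alpha}{2n})},\qquad
\sigma_+^2=\frac{S_N}{\chi^2_\nu(0;\,\frac{\alpha}{2n})}.
$$
The *screening test* rejects $j$ if, for some $m\ge1$ that keeps the index in $\{0,\dots,N\}$,
$$
S_j-S_{j+m}>\sigma_+^2\,\chi^2_m(m;1-\alpha/n^2)
\quad\text{or}\quad
S_{j-m}-S_j<\sigma_-^2\,\chi^2_m(m;\alpha/n^2).
$$

### 3.2 Testing nearby orders

Screening pays for searching over many values of $m$ in two directions. The second test avoids this cost by choosing one direction and one value of $m$ from coefficients that it does not otherwise use.

Let $H=\lfloor j^{3/4}\rfloor$. The test is performed only if $2\le 2H\le j\le N-2H$. Define
$$
A_-=\frac{S_{j-2H}-S_{j-H}}{Hs^2},\qquad
A_+=\frac{S_{j+H}-S_{j+2H}}{Hs^2},\qquad
\hat d=\frac{3H}{2}\,\frac{A_-+A_+-4}{A_--A_+}.
$$
The pilot $\hat d$ estimates the signed distance from $j$ to the optimal order by linear interpolation.

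Set $m=\min\{H,\lceil|\hat d|\rceil\}$ and $\alpha'=\alpha(1-2/n)$, and let $w_m(\gamma)$ be the $\gamma$-quantile of $W_m$. The *local test* rejects $j$ if
$$
\hat d>0\quad\text{and}\quad\sum_{l=1}^m(S_j-S_{j+l})>\sigma_+^2\,w_m(1-\alpha'),
$$
or if
$$
\hat d<0\quad\text{and}\quad\sum_{l=1}^m(S_{j-l}-S_j)<\sigma_-^2\,w_m(\alpha').
$$
Thus $j$ is compared with the average of the orders between $j$ and the pilot estimate. The data enter only through $S_0,\dots,S_N$, which come from one orthogonal decomposition.

**Theorem 1.** *The set $\hat C$ is honest for every $n$, $N$ and design as in Section 2.*

**Proof.** Let $j$ be optimal. By (2), whenever the indices are in range,
$$
\sum_{j<i\le j+l}\theta_i^2\le l,\qquad \sum_{j-l<i\le j}\theta_i^2\ge l . \tag{6}
$$
Chi-squared laws increase stochastically with the noncentrality. Hence $\sigma_-\le\sigma\le\sigma_+$ except with probability at most $\alpha/n$. On that event, every rejection remains a rejection when $\sigma_\pm$ are replaced by $\sigma$ in the critical values. It suffices to bound the errors of the tests so modified.

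By (6) and a union bound, screening rejects with probability at most $N\alpha/n^2\le\alpha/n$. For the local test, condition on $S_N$ and on all $Z_i$ with $i\notin(j-H,j+H]$. This fixes $\hat d$ and $m$ and leaves the law of the remaining $Z_i$ unchanged. By (6) and Lemma 1, the conditional rejection probability is at most $\alpha'$. The three bounds sum to $\alpha$. (QED)

If $\sigma$ is known, we may take $\sigma_\pm=s=\sigma$. The same proof then gives coverage with no restriction on $\mu$.

## 4 Optimality of the confidence set

Fix $\alpha\in(0,1)$, $p>1$ and $c_0>0$. In this section $n\to\infty$ along any sequence of designs, with $n^{c_0}\le k\le N/2$. Write
$$
\kappa=p/k,\qquad h=(18/\kappa^2)^{1/3},\qquad j_u=k+\lfloor uh\rfloor .
$$
The right side of (1) equals $h\int_{\mathbb R}\Phi(z-|u|^{3/2})\,du$.

**Theorem 2.** *For every $u\ne0$,*
$$
\sup_{\Theta(k,p)}P(j_u\in\hat C)\le\Phi(z-|u|^{3/2})+o(1),
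\qquad
\sup_{\Theta(k,p)}E|\hat C|\le(c_\alpha+o(1))(k/p)^{2/3}.
$$

**Proof.** Take $\sigma=1$. All bounds below are uniform over $\Theta(k,p)$. Let $\eta=\sqrt{(\log n)/n}$ and $r=k^{2/3}\log^2n$. By (3), $s^2$ and $\sigma_\pm^2$ equal $1+O(\eta)$ except with probability $O(n^{-2})$.

*Step 1: distant orders.* Let $m=|j-k|>r$ and $\Delta=R(j)-R(k)$. For large $n$, (4) and (5) give $\Delta\ge m^2/\{(m+2k)\log k\}$. Therefore
$$
\Delta^2/m\gtrsim\log^4n,\qquad \Delta/m\gtrsim k^{-1/3}\log n\gg\eta .
$$
The variable $|S_j-S_k|$ has law $\chi^2_m(m\pm\Delta)$, with the plus sign when $j<k$. By (3), it equals $2m\pm\Delta(1+o(1))$ except with probability $O(n^{-2})$. The corresponding screening threshold is
$$
2m+O(\sqrt{m\log n}+m\eta)=2m+o(\Delta).
$$
So $j$ is rejected except with probability $O(n^{-2})$. These orders contribute $O(1/n)$ to $E|\hat C|$.

*Step 2: the pilot.* Let $d=k-j$ with $|d|\le r$. For large $n$ the local test is performed, and (4) applies throughout $[j-2H,j+2H]$. By (2), $E(S_a-S_b)=2(b-a)+R(a)-R(b)$. Hence
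$$
E(s^2A_\pm)=2+\kappa(d\mp3H/2)+O(k^{-0.45}),\qquad \operatorname{Var}(s^2A_\pm)=O(k^{-3/4}).
$$
By Chebyshev's inequality, except with probability $O(k^{-0.03})$,
$$
A_-+A_+-4=2\kappa d+O(k^{-0.36}),\qquad A_--A_+=3\kappa H\{1+O(k^{-0.11})\}.
$$
It follows that $\hat d=d+O(k^{0.64})=d+o(h)$.

*Step 3: the local test.* Fix $\varepsilon>0$ and suppose $\varepsilon h\le d\le r$. Condition as in the proof of Theorem 1, on values for which Step 2 and the variance bounds hold. Then $\hat d>0$ and $m=d(1+o(1))$. The test statistic is
$$
U=\sum_{i=1}^m(m-i+1)Z_{j+i}^2 .
$$
By (2) and (4),
$$
EU-EW_m=\sum_{l=1}^m\{R(j)-R(j+l)\}=\frac{\kappa d^3}{3}(1+o(1)).
$$
Also $\max_{l\le m}|\sum_{i\le l}(\theta_{j+i}^2-1)|=o(m)$. Summation by parts therefore gives
$$
\operatorname{Var}U=\sum_{i=1}^m(m-i+1)^2(2+4\theta_{j+i}^2)\sim2m^3 .
$$
The $q$th cumulant of $Z_i^2$ is $2^{q-1}(q-1)!(1+q\theta_i^2)$, so that of $U$ is $O(m^{q+1})$. This is $o(m^{3q/2})$ for $q\ge3$, and $U$ is asymptotically normal. The same holds for $W_m$.

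Multiplication by $\sigma_+^2$ changes the critical value by $O(m^2\eta)=o(m^{3/2})$. In units of $\sqrt{2m^3}$, the critical value thus exceeds $EW_m$ by $z+o(1)$, while $EU$ exceeds $EW_m$ by $D(1+o(1))$, where
$$
D=\frac{\kappa |d|^3/3}{\sqrt{2|d|^3}}=(|d|/h)^{3/2}.
$$
For $d<0$ the same calculation applies to $Z_j,Z_{j-1},\dots$, with both displacements reversed.

Consequently $P(j\in\hat C)\le\Phi(z-D)+o(1)$, uniformly for bounded $D$. This proves the first claim. For all $\varepsilon h\le|d|\le r$, Chebyshev's inequality also gives $P(j\in\hat C)=O(D^{-2}+k^{-0.03})$.

Now sum over $|d|<\varepsilon h$, over $\varepsilon h\le|d|\le Mh$, and over the remaining orders. Since $rk^{-0.03}=o(h)$,
$$
h^{-1}E|\hat C|\le2\varepsilon+\int_{-M}^M\Phi(z-|u|^{3/2})\,du+O(M^{-2})+o(1).
$$
Let $M\to\infty$ and then $\varepsilon\to0$. (QED)

Neither bound can be improved.

**Theorem 3.** *Let $C$ be any sequence of honest sets. They may depend on $k$, $p$ and $\sigma$.*

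*(i) For every $u\ne0$,*
$$
\sup_{\Theta(k,p)}P(j_u\in C)\ge\Phi(z-|u|^{3/2})-o(1),
\qquad
\sup_{\Theta(k,p)}E|C|\ge(c_\alpha-o(1))(k/p)^{2/3}.
$$

*(ii) At the polynomial with $\theta_i=(k/i)^{p/2}$ for $1\le i\le N$,*
$$
E|C|\ge\{(2/3)^{1/3}c_\alpha-o(1)\}(k/p)^{2/3}.
$$

**Proof.** Following Pratt (1961), we bound each probability of false coverage by a testing argument and then sum. Take $\sigma=1$, and consider polynomials of degree at most $N$ with a fixed average over the design. Put $t_i=(k/i)^p$ and $e_i=|t_i-1|$. Fix $M$, and let $I=\{i:|i-k|\le Mh\}$. On $I$ we have $e_i=\kappa|i-k|(1+o(1))=O(k^{-1/3})$.

*Step 1: a prior concentrated on $\Theta(k,p)$.* Under the prior $\Pi_1$, draw independently
$$
\theta_i\sim \mathcal N\big(\sqrt{1+2e_i/3},\ e_i/3\big)\qquad\text{for } i\in I,\ i\le k,
$$
and set $\theta_i=\sqrt{t_i}$ for all other $i$. Then $E\theta_i^2=t_i$ and $\sum_i\operatorname{Var}(\theta_i^2)=O(k^{1/3})$. By Kolmogorov's inequality, with probability tending to one,
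$$
\max_{a<b}\Big|\sum_{a<i\le b}(\theta_i^2-E\theta_i^2)\Big|\le k^{1/5}. \tag{7}
$$

When $\theta_i^2=t_i$ for all $i$, Taylor expansion gives
$$
R(j)-R(k)=\kappa(j-k)^2/2+O(k^{1/4}),\qquad |j-k|\le3k^{3/4}.
$$
For all $j$, the bound $e_i\ge|k-i|/i$ gives $R(j)-R(k)\ge|j-k|(|j-k|-1)/\{2(j+k)\}$. Together with (7), these bounds show that $\Pi_1\{\Theta(k,p)\}\to1$.

*Step 2: a prior under which $j$ is optimal.* Let $j=j_u$ with $0<|u|<M$, and let $J=(\min(j,k),\max(j,k)]$. We obtain $\Pi_0$ from $\Pi_1$ by two changes.

First, for $i\in J$, set $\theta_i=1$ if $j<k$. If $j>k$, draw these coordinates independently from $\mathcal N(\sqrt{1-e_i/3},\,e_i/3)$. The resulting second moments $t_i'$ are at least one for $i\le j$ and at most one for $i>j$.

Second, let $L=\lceil k^{7/12}\rceil$ and $\rho=k^{-1/3}$. Replace $\theta_i$ by the constant $\sqrt{t_i'+\rho}$ for $j-L<i\le j$, and by the constant $\sqrt{t_i'-\rho}$ for $j<i\le j+L$.

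The bound (7) also holds under $\Pi_0$ with probability tending to one. On that event, (2) gives
$$
R(l)-R(j)\ge
\begin{cases}\rho|l-j|,&|l-j|\le L,\\ L\rho-k^{1/5},&|l-j|>L.\end{cases}
$$
Since $L\rho\ge k^{1/4}$, the order $j$ is the unique optimal order. Write $P_0$ and $P_1$ for the marginal laws of the data under the two priors. Honesty implies $P_0(j\notin C)\le\alpha+o(1)$.

*Step 3: the likelihood ratio.* Under either marginal law the $Z_i$ are independent normal variables. The rest of the data is independent of them and has the same law in both cases. Let $a_i$ and $b_i$ be the changes in the mean and variance of $Z_i$ from $P_0$ to $P_1$. All are $O(k^{-1/3})$, only $O(k^{2/3})$ are nonzero, and all variances are $1+O(k^{-1/3})$. Expansion of the normal densities gives, under $P_0$,
$$
\log\frac{dP_1}{dP_0}=\sum_i\Big\{a_i\xi_i+\frac{b_i}{2}(\xi_i^2-1)\Big\}-\frac12\sum_i\Big(a_i^2+\frac{b_i^2}{2}\Big)+o_P(1),
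$$
where the $\xi_i$ are independent standard normal.

The $2L$ coordinates next to $j$ contribute $O(Lk^{-2/3})=o(1)$ to the second sum. For the other $i\in J$ we have $|a_i|=(1+o(1))e_i/3$ and $|b_i|=e_i/3$. Hence
$$
\sum_i\Big(a_i^2+\frac{b_i^2}2\Big)=\frac16\sum_{i\in J}e_i^2+o(1)=\frac{\kappa^2|j-k|^3}{18}+o(1)\longrightarrow|u|^3 .
$$
By Lyapunov's theorem, the log likelihood ratio converges under $P_0$ to $\mathcal N(-|u|^3/2,|u|^3)$. The Neyman–Pearson lemma and Le Cam's third lemma now give
$$
P_1(j_u\in C)\ge\Phi(z-|u|^{3/2})-o(1).
$$
By Step 1, this remains true when $\Pi_1$ is conditioned on $\Theta(k,p)$, which proves the first claim of (i).

The prior $\Pi_1$ does not depend on $u$. Summing over $j\in I$ and applying Fatou's lemma,
$$
\liminf\ h^{-1}\sup_{\Theta(k,p)}E|C|\ge\int_{-M}^M\Phi(z-|u|^{3/2})\,du .
$$
Letting $M\to\infty$ completes (i).

For (ii), compare $\theta_i=\sqrt{t_i}$ with the vector obtained by setting $\theta_i=1$ on $J$, for which $j$ is optimal. Their squared distance is $\sum_{J}e_i^2/4+o(1)\to\frac32|u|^3$. The Neyman–Pearson lemma gives $P(j_u\in C)\ge\Phi(z-\sqrt{3/2}\,|u|^{3/2})-o(1)$. Sum as before. (QED)

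Theorems 1–3 prove (1). They also show that $\hat C$ asymptotically minimizes the worst-case probability of retaining $j_u$, for all $u\neq0$ at once. Part (ii) shows that the size is not the product of a few unfavorable functions. Since $(2/3)^{1/3}>0.87$, an honest set tailored to one exact power law can save at most 13% there, asymptotically.

## 5 Examples and comparison with the posterior distribution

In this section the $x_i$ are i.i.d. uniform on $[0,1]$ and independent of the errors. Both $\mu$ and $\sigma$ are fixed, and $N=\lfloor n^{2/3}\rfloor$. Risks and probabilities are conditional on the design unless stated otherwise. The notation $\tilde O$ suppresses powers of $\log n$.

### 5.1 Functions of finite smoothness

Let $\psi_i$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\mu=\sum_i\lambda_i\psi_i$ be continuous. Assume that
$$
\sum_{i>j}\lambda_i^2=A\,j^{-2\beta}\{1+O(j^{-3/4})\},\qquad A>0,\quad\beta\ge3/2 . \tag{8}
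$$
Define $k=\lfloor(2\beta An/\sigma^2)^{1/(2\beta+1)}\rfloor$.

**Proposition 1.** *Under (8), on a set of designs of probability tending to one,*
$$
B(j)=(An/\sigma^2)\,j^{-2\beta}+\tilde O(k^{1/4})\quad\text{uniformly for }\frac{k}{2\log n}\le j\le4k, \tag{9}
$$
*and $(\mu,\sigma)\in\Theta(k,2\beta+1)$. Every continuous piecewise linear function that is not linear satisfies (8) with $\beta=3/2$.*

**Proof.** Put $r_j=\sum_{i>j}\lambda_i\psi_i$. Since $|\psi_i|\le\sqrt{2i+1}$, the Cauchy–Schwarz inequality on dyadic blocks gives $\|r_j\|_\infty=O(j^{1-\beta})=O(j^{-1/2})$. We have
$$
\sigma^2B(j)=\sum_{l=1}^nr_j(x_l)^2-\|\mathbf P_j\mathbf r_j\|^2 .
$$
By Bernstein's inequality and a union bound, the following hold with probability tending to one, for all $j$ in the stated range and all $i\le j$:
$$
\sum_lr_j(x_l)^2=n\int_0^1 r_j^2+\tilde O(1),\qquad
\sum_lr_j(x_l)\psi_i(x_l)=\tilde O\big(\sqrt{n/j}\big).
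$$
The normalized Gram matrix $\mathbf G$ of $\psi_0,\dots,\psi_{4k}$ satisfies $E\|\mathbf G-\mathbf I\|_F^2\le(4k+1)^3/n\to0$. So we may also assume $\mathbf G\succeq\mathbf I/2$. Then $\|\mathbf P_j\mathbf r_j\|^2=\tilde O(1)$, and (9) follows from (8).

On $[k/2,4k]$, the risk differs by $\tilde O(k^{1/4})$ from $f(j)=j+1+(An/\sigma^2)j^{-2\beta}$. On this interval $f''\asymp1/k$ and $f'''=O(k^{-2})$. Moreover, $f'(k)=O(1/k)$ and $f''(k)=(2\beta+1)/k+O(k^{-2})$. This proves (4), and it proves (5) on that interval.

Next, $R(k)\sim k(2\beta+1)/(2\beta)$. For $j>4k$, (5) follows from $R(j)\ge j$. For $j<k/2$, it follows from $R(j)\ge B(\lceil k/2\rceil)\sim4^\beta k/(2\beta)$ and $4^\beta>2\beta+1$. Finally, $B(N)\le B(k)=O(n^{1/4})$, so $(\mu,\sigma)\in\mathcal F$.

For the last assertion, rescale to $[-1,1]$. Then $\mu$ is a linear function plus nonzero multiples of $(x-\cos\phi_a)_+$, for finitely many distinct $\phi_a\in(0,\pi)$. For the classical Legendre polynomials $\mathcal L_i$ with $i\ge2$, two integrations by parts give
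$$
\int_{-1}^1(x-y)_+\mathcal L_i(x)\,dx=\frac1{2i+1}\Big\{\frac{\mathcal L_{i+2}-\mathcal L_i}{2i+3}-\frac{\mathcal L_i-\mathcal L_{i-2}}{2i-1}\Big\}(y).
$$
Laplace's formula (Szegő, 1975, Theorem 8.21.2) states that
$$
\mathcal L_i(\cos\phi)=\{2/(\pi i\sin\phi)\}^{1/2}\cos\{(i+\tfrac12)\phi-\pi/4\}+O(i^{-3/2}).
$$
Hence, with nonzero constants $c_a$,
$$
\lambda_i=i^{-2}\sum_ac_a\cos\{(i+\tfrac12)\phi_a-\pi/4\}+O(i^{-3}).
$$
The square of the trigonometric sum is $\frac12\sum_a c_a^2$ plus terms with bounded partial sums. Summation by parts gives $\sum_{i>j}\lambda_i^2=Aj^{-3}+O(j^{-4})$. (QED)

In particular, the piecewise linear function in the simulations of Taylor-Rodriguez and Ghosh has optimal order $k\asymp n^{1/4}$. The set $\hat C$ has expected size at most $(c_\alpha+o(1))(k/4)^{2/3}$, which is of order $n^{1/6}$.

### 5.2 Mixtures of $g$-priors

Under the scaled mixtures of $g$-priors used by Taylor-Rodriguez and Ghosh (see also Liang et al., 2008), the joint posterior $\Pi$ of the order $K$ and the mixing parameter $\omega$ is proportional to
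$$
\pi_j\,(1+g)^{(n-1-j)/2}(1+gS_j/S_0)^{-(n-1)/2}\,\pi(d\omega),\qquad g=\frac n{\omega(j+2)}.
$$
We allow any fixed probability distribution $\pi$ on $(0,\infty)$. This includes the intrinsic, Zellner–Siow and hyper-$g$ choices of that paper. We assume that the weights $\pi_j$ are within fixed constant factors of $b^j$, for some fixed $b\in(0,1]$. This includes their hereditary prior with common beta hyperparameters.

**Theorem 4.** *Assume (8) and these priors. Let $t$ be any sequence of orders, which may depend on $\mu$, $\sigma$ and the design but not on the errors. Then*
$$
\min\{\Pi(K\le t),\ \Pi(K\ge t)\}\longrightarrow0\quad\text{in probability}.
$$
*Hence an equal-tailed credible interval of any fixed level less than one contains $t$ with probability tending to zero.*

**Proof.** Take $\sigma=1$. Condition on designs for which (9) holds and $B(0)/n\to\operatorname{Var}\mu(X)>0$. With $v=1/(1+g)$, the posterior is proportional to $\pi_j\exp\{F(j,S_j)\}\pi(d\omega)$, where
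$$
F(j,S)=\frac j2\log v-\frac{n-1}2\log\{S+(S_0-S)v\}.
$$
Let $j_0=\lceil2k/\log n\rceil$. In probability, $S_0/n$ converges to a constant greater than one, and $S_j/n\to1$ uniformly for $j\ge j_0$. The bounds in Step 1 hold with probability tending to one.

*Step 1: the range of the posterior.* Put
$$
y=\frac{nv}{j+2},\qquad G_j=-\frac j2\log\frac n{j+2}-\frac{n-1}2\log S_j .
$$
For $j\ge j_0$ there are constants $c_1,c_2>0$ such that
$$
j(\tfrac12\log y-c_2y)\le F(j,S_j)-G_j\le j(\tfrac12\log y-c_1y).
$$
On a compact set of $\omega$ with positive prior mass, $y\asymp1$. For $\omega>M$ and large $n$, $y\ge M/2$. So the log of the unnormalized posterior mass of $j$ is $G_j+O(j)$. For a sufficiently large fixed $M$, we also get $\Pi(\omega>M\mid K=j)=O(e^{-j})$.

We compare the remaining orders with $k$. For $j<j_0$ we have $F(j,S_j)\le-\frac{n-1}2\log S_{j_0}$. By (9) and (3), $S_{j_0}-S_k\gtrsim k\log^3n$, which dominates the penalty $O(k\log n)$ of order $k$. For $j>2k$, (3) gives $S_k-S_j=O(j)$ uniformly, so $G_k-G_j\gtrsim j\log n$. Therefore
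$$
\Pi(j_0\le K\le2k,\ \omega\le M)\to1 .
$$
It remains to treat $k/\log n\le t\le3k$, and we may restrict the posterior to $\omega\le M$.

For such $\omega$, and $0<S\le S_0=O(n)$, we have
$$
\partial F/\partial S\le-c_3<0 . \tag{10}
$$
When $S\asymp n$, we also have $\partial^2F/\partial j^2=O(1/j)$, and the other second derivatives are $O(1/n)$. These bounds are uniform as $\omega\to0$, because $j\log\omega$ is linear in $j$.

*Step 2: there is little mass near $t$.* Let $w=\lfloor k^{1/4}\rfloor$ and $T_L(j)=S_{j-L}+S_{j+L}-2S_j$. Fix an integer $Q$, and put $L_i=\lfloor k^{0.55+0.1i/Q}\rfloor$ for $0\le i\le Q$. For each $L=L_i$, (9) gives
$$
ET_L(t)=\tilde O(L^2/k+k^{1/4})=o(\sqrt L),\qquad 4L\le\operatorname{Var}T_L(t)=\tilde O(L),
$$
$$
\max_{|j-t|\le w}|T_L(j)-T_L(t)|=\tilde O_P(k^{1/4})=o_P(\sqrt L).
$$
The increments $T_{L_i}(t)-T_{L_{i-1}}(t)$, $1\le i\le Q$, are independent and asymptotically normal after standardization. Each is below $-\frac32\sqrt{L_i}$ with probability at least $\Phi(-3/4)-o(1)>1/5$. Also $T_{L_{i-1}}(t)=o_P(\sqrt{L_i})$. So, with probability at least $1-(4/5)^Q-o(1)$, some $L=L_i$ satisfies
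$$
T_L(j)\le-\sqrt L\qquad\text{for all }|j-t|\le w.
$$

For these $j$ we have $|S_{j\pm L}-S_j|=\tilde O_P(L)$ uniformly. Taylor's theorem and (10) give
$$
F(j-L,S_{j-L})+F(j+L,S_{j+L})-2F(j,S_j)\ge c_3\sqrt L-\tilde O_P(L^2/k).
$$
The second differences of $\log\pi_j$ are bounded. Hence the posterior weight of $(j,\omega)$ is $O(e^{-c_3\sqrt L/4})$ times the sum of the weights of $(j\pm L,\omega)$. Sum over $j$, integrate over $\omega\le M$, and let $Q\to\infty$. This shows that $\Pi(|K-t|\le w)\to0$ in probability.

*Step 3: the mass is not divided between the two sides.* Define
$$
\Lambda=\log\frac{\Pi(K\ge t+w,\ \omega\le M)}{\Pi(K\le t,\ \omega\le M)},\qquad V=S_t-S_{t+w}.
$$
Then $\Lambda$ is a function of the independent variables $V$, $S_N$ and $Z_i^2$ for $i\notin(t,t+w]$.

Consider the translation $(V,S_N)\mapsto(V+a,S_N-a)$ with $a>0$. It fixes $S_j$ for $j\le t$ and lowers $S_j$ by $a$ for $j\ge t+w$. By (10), it raises $\Lambda$ by at least $c_3a$. For fixed $a$, it changes the joint law by $o(1)$ in total variation. Indeed, $V$ and $S_N$ each contain an independent central chi-squared summand whose degrees of freedom tend to infinity.

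Fix $x>0$, and let $\mathcal E=\{|\Lambda|\le x,\ S_0\le c_4n\}$, with $c_4$ larger than the limit of $S_0/n$. The translates of $\mathcal E$ by the first $Q$ multiples of $3x/c_3$ are disjoint, and each has probability $P(\mathcal E)+o(1)$. Thus $P(\mathcal E)\le1/Q+o(1)$ for every $Q$, and $|\Lambda|\to\infty$ in probability. By Steps 1 and 2, the minimum in the theorem is at most $e^{-|\Lambda|}+o_P(1)$. (QED)

Posterior probabilities are known to be unstable among finitely many equally good misspecified models (Berk, 1966; Yang and Zhu, 2018; Huggins and Miller, 2023). Theorem 4 shows that in order selection this instability arises for a single fixed function, with no tie arranged in advance. The theorem applies to the optimal order, to the optimum under any other nonrandom penalty, and to the median of the sampling distribution of the selected order. Redefining the target therefore cannot restore coverage.

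## 6 Concluding Remarks

With Gaussian errors, valid inference about the optimal order requires only the sequence of residual sums of squares. On the classes $\Theta(k,p)$, its asymptotic minimax cost is $c_\alpha(k/p)^{2/3}$ orders. Theorems 1–3 use only the canonical form of Section 2, so they hold for any nested sequence of linear models that adds one regressor at a time.

The set $\hat C$ need not be an interval. The statements about size are asymptotic, and $k$ grows slowly with $n$, so in moderate samples only the coverage is guaranteed. Individual functions with irregular coefficients may admit sets smaller than (1). We have not treated heteroscedastic errors, binary responses, or the optimal size for analytic regression functions.
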